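\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{A Short Proof of Consistent Type Classification in Event-study}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Under a type-specific parallel trend assumption, treatment effects are estimated after units have been sorted into latent types. \citet{Shin} shows that $K$-means on $T_0$ pretreatment differences sorts all $n$ units correctly, except with probability $o(nT_0^{-\nu})+o(1)$ for every $\nu>0$. In this paper, we give a short and self-contained proof under the same assumptions. A deterministic lemma shows that $K$-means makes no mistake when the error vectors are nearly orthogonal, and a counting argument shows that they are. The proof needs neither uniform convergence of the objective function nor an exponential inequality for mixing sequences. In the main model, it also removes the bound on the parameter space and makes the $o(1)$ term exponentially small in $n$. The same two lemmas cover the model with covariates.
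\end{abstract}

\noindent \hspace{8mm} \textbf{Keywords}: event-study, panel data, classification, $K$-means, strong mixing

\noindent \hspace{8mm} \textbf{JEL classification codes}: C13, C23, C38

\section{Introduction}

An event-study design compares units treated at different times, and the comparison is usually justified by a parallel trend assumption. \citet{Shin} asks that trends be parallel only among units that share one of $K$ latent types. The types are estimated by $K$-means clustering of pretreatment outcome differences, and a diff-in-diff estimator is then computed within each estimated type. Inference rests on a classification theorem: with $n$ units and $T_0$ pretreatment differences,
\begin{align}
\Pr\{\text{some unit is misclassified}\}=o(nT_0^{-\nu})+o(1)\qquad\text{for every }\nu>0. \label{eq:rate}
\end{align}
This is Theorem 1 of \citet{Shin}. Theorem 2 of that paper gives the same rate with covariates.

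The standard proof of a result like \eqref{eq:rate} is due to \citet{BM}.\footnote{The proofs of \citet{Shin} are in a Supplementary Appendix that we have not seen. Our comparisons are therefore with the published argument of \citet{BM}.} Firstly, the objective function is approximated by an auxiliary one, uniformly over a compact parameter space. Secondly, the estimated trends are shown to be consistent in Hausdorff distance. Thirdly, the misclassification indicator is expanded and bounded uniformly over a neighborhood of the true parameter. Lastly, the resulting terms are controlled with a Fuk--Nagaev inequality for mixing sequences \citep[Theorem 6.2]{Rio00}, which is itself a substantial result.

In this paper, we use two elementary lemmas instead. The first is deterministic. If the units' error vectors have bounded length and are nearly orthogonal to each other and to the true trends, then $K$-means classifies every unit correctly. Its proof is one averaging step followed by the triangle inequality. The second lemma bounds a single inner product by counting the terms in a moment expansion. The estimator does not appear in any probability calculation for the main model, so nothing has to be uniform in the parameter. A union bound over all pairs of units seems too costly for \eqref{eq:rate}, but it loses nothing: a probability of order $n^2T_0^{-2\nu}$ is also of order $nT_0^{-\nu}$. Beyond the inequalities of Markov and H\"older, we cite only Hoeffding's covariance identity and his binomial tail bound.

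This paper contributes to the group fixed-effect literature. \citet{BM} is the closest work. We keep their plan of locating the estimated trends before the individual labels, their use of pairwise error products to bound group averages, and their demeaning argument for the coefficient on covariates. \citet{DO} adapt their proof to time-invariant group means and serially independent errors. \citet{Nishi} extends their results to small groups, with the tail bounds on time averages taken as assumptions. \citet{Mugnier} and \citet{CM} obtain exact classification for other estimators, based on pairwise differences and on spectral methods.

This paper also draws on ideas from clustering and from probability. Near-orthogonality of high-dimensional noise is the theme of \citet{HMN}, and deterministic conditions for the success of $K$-means type methods are studied by \citet{KK} and \citet{AS}, among others. Bounding a moment by sorting time indices and cutting at large gaps is a classical device: see \citet{DL}. The covariance bound that we use is a weak form of the inequality of \citet{Davydov}, and we derive it by the method of \citet{Rio93}. Our contribution is the short route from these ideas to \eqref{eq:rate}.

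Sections \ref{sec:model} and \ref{sec:est} describe the model and the classifier. Section \ref{sec:asy} states the main theorem and the two lemmas, and Section \ref{sec:cov} adds covariates. The Appendix contains all proofs.

\section{Model}\label{sec:model}

We use the setup of \citet{Shin}. Units $i=1,\dots,n$ are observed at times $t=-T_0-1,\dots,T_1-1$, with $T_1$ fixed. Unit $i$ is first treated at time $E_i\in\mathcal E=\{0,\dots,T_1-1,\infty\}$, so that no unit is treated when $t<0$. Its potential outcome under timing $e$ is $Y_{it}(e)$, and we observe $Y_{it}=Y_{it}(E_i)$. Each unit has a latent type $k_i$, and the time trend of type $k$ is
$$
\delta_t(k)=\E[Y_{it}(\infty)-Y_{i,t-1}(\infty)\mid k_i=k].
$$
Dropping the time subscript gives a vector indexed by $t=-T_0,\dots,-1$, such as $\delta(k)$. For such vectors, let
$$
\ip{v}{w}=\frac1{T_0}\sum_{t=-T_0}^{-1}v_tw_t,\qquad \|v\|^2=\ip vv .
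$$

\begin{assumption}\label{a:pt}
\textsc{(Type-Specific Parallel Trend)} For all $t$ and $s$,
$$\E[Y_{it}(\infty)-Y_{is}(\infty)\mid k_i,E_i]=\E[Y_{it}(\infty)-Y_{is}(\infty)\mid k_i].$$
\end{assumption}

\begin{assumption}\label{a:na}
\textsc{(No Anticipation)} If $t<e$, then $\E[Y_{it}(e)-Y_{it}(\infty)\mid k_i,E_i]=0$.
\end{assumption}

\begin{assumption}\label{a:fs}
\textsc{(Finite Support)} $k_i\in\{1,\dots,K\}$.
\end{assumption}

\begin{assumption}\label{a:sep}
\textsc{(Well-Separated Types)} If $k\ne l$, then $\|\delta(k)-\delta(l)\|^2\to c(k,l)>0$ as $T_0\to\infty$.
\end{assumption}

\noindent Assumption \ref{a:pt} gives the second-step estimand its causal meaning, and we do not need it for classification. Assumption \ref{a:na} implies that, for $t<0$ and every $e\in\mathcal E$, the error
$$
U_{it}(e)=Y_{it}(e)-Y_{i,t-1}(e)-\delta_t(k_i)
$$
has mean zero. The vector $Z_i$ of observed differences $Y_{it}-Y_{i,t-1}$ satisfies $Z_i=\delta(k_i)+U_i(E_i)$.

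\section{Estimation}\label{sec:est}

The number of types $K$ is known. The classifier $(\hat\delta,\hat\gamma)$, with $\hat\gamma=(\hat k_1,\dots,\hat k_n)$, is any minimizer of
\begin{align}
\widehat Q(\tilde\delta,\tilde\gamma)=\frac1n\sum_{i=1}^n\|Z_i-\tilde\delta(\tilde k_i)\|^2 \label{eq:Q}
\end{align}
over trends $\tilde\delta\in\mathcal D$ and assignments $\tilde\gamma=(\tilde k_1,\dots,\tilde k_n)\in\Gamma=\{1,\dots,K\}^n$. In \citet{Shin}, $\mathcal D$ is a box $[-M,M]^{T_0K}$, which we understand to contain the true $\delta$. Until Section \ref{sec:cov}, we allow $\mathcal D$ to be any subset of $\mathbb R^{T_0K}$ that contains $\delta$.

The labels are arbitrary. We call $\hat\gamma$ \textit{exact} if there is a permutation $\sigma$ of $\{1,\dots,K\}$ such that $\hat k_i=\sigma(k_i)$ for all $i$. The event in \eqref{eq:rate} is that $\hat\gamma$ is not exact.

\section{Asymptotic Theory}\label{sec:asy}

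The remaining conditions are those of Assumption 5 in \citet{Shin}. Recall that the strong mixing coefficient $\alpha[m]$ of a sequence $\{V_t\}$ is the supremum of $|\Pr(A\cap A')-\Pr(A)\Pr(A')|$ over all $t$, all events $A$ determined by $\{V_s\}_{s\le t}$ and all events $A'$ determined by $\{V_s\}_{s\ge t+m}$.

\begin{assumption}\label{a:reg}
There are positive constants $M,a,b,d_1,d_2$ for which the following hold.
\begin{enumerate}[label=\textbf{\alph*.},itemsep=0pt]
\item (iid across units) The collections $(\{Y_{it}(e)\}_{e,t},E_i,k_i)$ are iid.
\item (finite moments) $\E[Y_{it}(e)^4\mid k_i=k]\le M$ for all $e,t,k$.
\item (long pretreatment) $T_0\to\infty$ as $n\to\infty$.
\item (no measure zero types) $\pi:=\frac12\min_k\Pr\{k_i=k\}>0$.
\item (weakly dependent, thin-tailed errors) For each $e$, the sequence $\{U_{it}(e)\}_{t<0}$ has $\alpha[m]\le\exp(-am^{d_1})$. For all $e$, $t<0$ and $y>0$,
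$$
\Pr\big\{|Y_{it}(e)-\E[Y_{it}(\infty)\mid k_i]|\ge y\big\}\le\exp\big(1-(y/b)^{d_2}\big).
$$
\end{enumerate}
\end{assumption}

\begin{theorem}\label{t:main}
Suppose Assumptions \ref{a:na}--\ref{a:reg} hold. For every $\nu>0$ there is a constant $C_\nu$ such that, for all large $n$,
$$
\Pr\{\hat\gamma\text{ is not exact}\}\le C_\nu\, nT_0^{-\nu}+K\exp(-2\pi^2n).
$$
\end{theorem}

\noindent Applying the bound with $\nu+1$ in place of $\nu$ gives \eqref{eq:rate}, with no restriction on the relative growth of $n$ and $T_0$. Theorem \ref{t:main} follows from the next two lemmas. The first involves no randomness.

\begin{lemma}\label{l:det}
Given $\Delta,B>0$ and $\pi\in(0,1]$, fix $r>0$ with $6Br+10r^2<\Delta^2$ and set $\varepsilon=\pi r^2/10$. Let $Z_i=\delta(k_i)+U_i$ for $i=1,\dots,n$, where $n\ge K^2B^2/\varepsilon$. Suppose that
\begin{enumerate}[label=\textup{(\alph*)},itemsep=0pt]
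\item each type has at least $\pi n$ units, and $\|\delta(k)-\delta(l)\|\ge\Delta$ for $k\ne l$;
\item $\|U_i\|\le B$, $|\ip{U_i}{U_j}|\le\varepsilon$ and $|\ip{U_i}{\delta(k)}|\le\varepsilon$ for all $i$, all $j\ne i$ and all $k$.
\end{enumerate}
Then $\hat\gamma$ is exact for every pair $(\hat\delta,\hat\gamma)$ such that
\begin{enumerate}[label=\textup{(\alph*)},itemsep=0pt,start=3]
\item $\frac1n\sum_i\|Z_i-\hat\delta(\hat k_i)\|^2\le\frac1n\sum_i\|Z_i-\delta(k_i)\|^2+\varepsilon$;
\item $\|Z_i-\hat\delta(\hat k_i)\|^2\le\|Z_i-\hat\delta(l)\|^2+\varepsilon$ for all $i$ and $l$.
\end{enumerate}
\end{lemma}

\noindent A minimizer of \eqref{eq:Q} satisfies (c) and (d) even without the $\varepsilon$: it fits at least as well as the truth, and it cannot be improved by relabeling one unit. The slack is there for Section \ref{sec:cov}. The second lemma delivers all three parts of (b).

\begin{lemma}\label{l:prob}
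Let $V$ and $W$ be independent random vectors in $\mathbb R^{T_0}$ with $\E|V_t|^q+\E|W_t|^q\le M_q<\infty$ for all $t$ and all integers $q\ge1$. Suppose that $V$ has mean zero and mixing coefficients $\alpha[m]\le\exp(-am^{d_1})$. Then, for every $\nu>0$,
$$
\Pr\big\{|\ip VW|>T_0^{-1/8}\big\}\le C\,T_0^{-\nu},
$$
where $C$ depends only on $\nu$, $a$, $d_1$ and $\{M_q\}$.
\end{lemma}

\noindent\textit{Remark 1.} Since $\mathcal D$ is arbitrary, Theorem \ref{t:main} covers unconstrained $K$-means. It also covers the constant slope specification in the application of \citet{Shin}, provided that the specification is correct. By (c) and (d), the bound extends to any fixed point of the usual iterative algorithm whose objective value is within $\varepsilon$ of the minimum.

\vspace{3mm}

\noindent\textit{Remark 2.} If $n/T_0^{\nu^*}\to0$ for some $\nu^*>0$, then $\hat\gamma$ is exact with probability approaching one. After relabeling, any second-step estimator then has the same limit distribution as its counterpart computed with the true types. This is the property that the treatment effect results of \citet{Shin} require.

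\section{Extension to the Model with Covariates}\label{sec:cov}

With covariates $X_{it}\in\mathbb R^p$, the pretreatment model is
$$
Y_{it}-Y_{i,t-1}=\delta_t(k_i)+X_{it}^\intercal\theta+U_{it},\qquad t=-T_0,\dots,-1,
$$
where $\delta_t(k)$ is now a type-specific time effect. The estimator $(\hat\theta,\hat\delta,\hat\gamma)$ minimizes the sum of squared residuals over $\Theta\times\mathcal D\times\Gamma$. The next assumption is Assumption 7 of \citet{Shin}, with $\|\cdot\|_2$ the Euclidean norm.\footnote{We make explicit two conventions that the source conveys through the names of the conditions: the minimization is over the compact set in part b, and the limit $\rho$ in part h is positive.}

\begin{assumption}\label{a:cov}
There are positive constants $M,\tilde M,a,b,d_1,d_2,\rho$ for which the following hold.
\begin{enumerate}[label=\textbf{\alph*.},itemsep=0pt]
\item (iid across units) The collections $(\{X_{it},U_{it}\}_{t<0},E_i,k_i)$ are iid.
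\item (compact parameter space) $\delta\in\mathcal D=[-M,M]^{T_0K}$ and $\theta\in\Theta=\{\tilde\theta:\|\tilde\theta\|_2\le M\}$.
\item (well-separated types) If $k\ne l$, then $\|\delta(k)-\delta(l)\|^2\to c(k,l)>0$.
\item (strict exogeneity and finite moments) Given $k_i$ and $\{X_{is}\}_{s<0}$, each $U_{it}$ has mean zero and fourth moment at most $M$. Also, $\E|X_{it}^\intercal X_{is}|\le M$ for $t,s<0$, and
$\Pr\{T_0^{-1}\sum_t\|X_{it}\|_2\ge\tilde M\}=o(T_0^{-\nu})$ for every $\nu>0$.
\item (long pretreatment) $T_0\to\infty$ as $n\to\infty$.
\item (no measure zero types) $\pi:=\frac12\min_k\Pr\{k_i=k\}>0$.
\item (weakly dependent, thin-tailed errors) $\{U_{it}\}_{t<0}$ has $\alpha[m]\le\exp(-am^{d_1})$, and $\Pr\{|U_{it}|\ge y\}\le\exp(1-(y/b)^{d_2})$ for all $t<0$ and $y>0$.
\item (no multicollinearity) For $\tilde\gamma\in\Gamma$, let $\bar X_{it}$ be the mean of $X_{jt}$ over the units $j$ with $(k_j,\tilde k_j)=(k_i,\tilde k_i)$, and let $\rho_n(\tilde\gamma)$ be the smallest eigenvalue of
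$$\frac1{nT_0}\sum_{i,t}(X_{it}-\bar X_{it})(X_{it}-\bar X_{it})^\intercal.$$
Then $\min_{\tilde\gamma\in\Gamma}\rho_n(\tilde\gamma)\xrightarrow{p}\rho$.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{t:cov}
Suppose Assumptions \ref{a:fs} and \ref{a:cov} hold. For every $\nu>0$, as $n\to\infty$,
$$
\Pr\{\hat\gamma\text{ is not exact}\}=o(nT_0^{-\nu})+o(1).
$$
\end{theorem}

\noindent No new classification argument is needed. Estimating $\theta$ disturbs conditions (c) and (d) of Lemma \ref{l:det} by a constant multiple of $\|\hat\theta-\theta\|_2$, and the slack $\varepsilon$ absorbs the disturbance.

\section{Conclusion}

In this paper, we derive the classification theorems of \citet{Shin} from the near-orthogonality of the error vectors. Independence and mixing of the errors serve to bound their inner products, and the classification step itself is deterministic. A different model of dependence can therefore be handled by checking the conditions of Lemma \ref{l:det}.

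\pagebreak

\appendix

\begin{center}
{\Large APPENDIX}
\end{center}

\section{Proofs for the main model}

\subsection{Proof of Lemma \ref{l:det}}

Split the units into at most $K^2$ nonempty \textit{cells} according to the pair $(k_i,\hat k_i)$, and let $\bar U_i$ be the mean of $U_j$ over the cell of $i$. For a cell $S$, condition (b) gives $\sum_{i\in S}\|\bar U_i\|^2=|S|^{-1}\sum_{i,j\in S}\ip{U_i}{U_j}\le B^2+|S|\varepsilon$. Summing over cells,
\begin{align}
\frac1n\sum_i\|\bar U_i\|^2\le\frac{K^2B^2}{n}+\varepsilon, \label{eq:cell}
\end{align}
which is at most $2\varepsilon$. The vector $R_i=\hat\delta(\hat k_i)-\delta(k_i)$ is constant on cells, so $\sum_i\ip{R_i}{U_i}=\sum_i\ip{R_i}{\bar U_i}$. Since $Z_i-\hat\delta(\hat k_i)=U_i-R_i$, condition (c) gives
$$
\frac1n\sum_i\|R_i\|^2\le\varepsilon+\frac2n\sum_i\ip{R_i}{\bar U_i}\le\varepsilon+\frac1{2n}\sum_i\|R_i\|^2+\frac2n\sum_i\|\bar U_i\|^2 .
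$$
Thus $\frac1n\sum_i\|R_i\|^2\le10\varepsilon=\pi r^2$. By (a), each type $k$ has a unit with $\|R_i\|\le r$. Let $\sigma(k)$ be the estimated label of one such unit, so that $\|\hat\delta(\sigma(k))-\delta(k)\|\le r$. Because $2r<\Delta$, the map $\sigma$ is injective, and hence a permutation.

Suppose that a unit $i$ of type $k$ has $\hat k_i=\sigma(l)$ with $l\ne k$. By the triangle inequality, (d) and $\sqrt\varepsilon\le r$,
$$
\|Z_i-\delta(l)\|\le\|Z_i-\hat\delta(\sigma(l))\|+r\le\|Z_i-\hat\delta(\sigma(k))\|+2r\le\|U_i\|+3r.
$$
But $Z_i-\delta(l)=U_i+\delta(k)-\delta(l)$, so (a) and (b) give $\|Z_i-\delta(l)\|^2\ge\|U_i\|^2+\Delta^2-4\varepsilon$. Therefore $\Delta^2\le6Br+9r^2+4\varepsilon\le6Br+10r^2$, contrary to the choice of $r$. \qed

\subsection{Proof of Lemma \ref{l:prob}}

We first record a covariance bound. Let $F$ be determined by $\{V_s\}_{s\le t}$ and $G$ by $\{V_s\}_{s\ge t+m}$, with $f=(\E F^4)^{1/4}$ and $g=(\E G^4)^{1/4}$ finite. Hoeffding's identity \citep[Lemma 2]{Lehmann} states that
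$$
\Cov(F,G)=\iint\Cov\big(\mathbf 1\{F>x\},\mathbf 1\{G>y\}\big)\,dx\,dy .
$$
In absolute value, the integrand is at most each of $\alpha[m]$, $\Pr\{|F|\ge|x|\}$ and $\Pr\{|G|\ge|y|\}$, and so at most their geometric mean. Markov's inequality and $\int\min(1,f/|x|)^{4/3}dx=8f$ then give
\begin{align}
|\Cov(F,G)|\le64\,\alpha[m]^{1/3}fg. \label{eq:covar}
\end{align}

Now fix an integer $q\ge4\nu$, and let $C$ denote constants that depend only on $q,a,d_1$ and the moment bounds. By independence and H\"older's inequality,
$$
\E\ip VW^{2q}\le C\,T_0^{-2q}\sum_{t_1\le\dots\le t_{2q}}\big|\E[V_{t_1}\cdots V_{t_{2q}}]\big|.
$$
Cut each tuple into runs at the gaps $t_{j+1}-t_j$ that exceed $\sqrt{T_0}$. There are two cases.

\textit{Some run has a single entry $t_j$.} Let $F$ and $G$ be the products of the earlier and of the later factors, an empty product being $1$. Since $\E V_{t_j}=0$,
$$
\E[FV_{t_j}G]=\Cov(F,V_{t_j}G)+\E[F]\,\Cov(V_{t_j},G).
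$$
By \eqref{eq:covar} and H\"older's inequality, this is at most $C\exp(-aT_0^{d_1/2}/3)\le CT_0^{-q/2}$ in absolute value. There are at most $T_0^{2q}$ such tuples.

\textit{Every run has at least two entries.} Then there are at most $q$ runs, so at least $q$ of the $2q-1$ gaps are at most $\sqrt{T_0}$. A tuple is determined by $t_1$ and its gaps. Hence there are at most $CT_0^{q}\,T_0^{q/2}$ such tuples, and each contributes at most $C$.

Together, the two cases give $\E\ip VW^{2q}\le CT_0^{-q/2}$. By Markov's inequality, the probability in the lemma is at most $CT_0^{q/4-q/2}\le CT_0^{-\nu}$. \qed

\subsection{Proof of Theorem \ref{t:main}}\label{app:main}

By Assumption \ref{a:reg}-b, $|\delta_t(k)|\le2M^{1/4}$. Each $U_{it}(e)$ has mean zero and is the difference of two variables that obey the tail bound in Assumption \ref{a:reg}-e. Its moments of every order are therefore bounded uniformly in $t$ and $e$. Choose $B$ with $\E U_{it}(e)^2+1\le B^2$ for all $t<0$ and $e$. For $i\ne j$, $e,e'\in\mathcal E$ and $k\le K$, Lemma \ref{l:prob} applies to each of the following pairs $(V,W)$:\footnote{We treat each $e$ separately because the observed sequence $\{U_{it}(E_i)\}_t$ need not be mixing. For example, if the error variance depends on $e$, then the distant past is informative about $E_i$, and so about the future.}
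$$
\big(U_i(e),\,U_j(e')\big),\qquad\big(U_i(e),\,\delta(k)\big),\qquad\big(\{U_{it}(e)^2-\E U_{it}(e)^2\}_t,\,(1,\dots,1)\big).
$$
For the last pair, note that transforming each coordinate does not increase mixing coefficients. Let $P$ be the probability that one of these $O(n^2)$ inner products exceeds $T_0^{-1/8}$ in absolute value. Lemma \ref{l:prob} with exponent $2\nu$ gives $P\le C_\nu^2n^2T_0^{-2\nu}$ for some $C_\nu$. Since $P\le1$,
$$
P\le\sqrt P\le C_\nu\,nT_0^{-\nu}.
$$
A binomial count from $n$ trials falls $\pi n$ or more below its mean with probability at most $\exp(-2\pi^2n)$ \citep[Theorem 1]{Hoeffding}, and each type has expected size at least $2\pi n$. Let $\mathcal G$ be the event that all the inner products above are at most $T_0^{-1/8}$ in absolute value and that every type has at least $\pi n$ units. Then
\begin{align}
\Pr(\mathcal G^c)\le C_\nu\,nT_0^{-\nu}+K\exp(-2\pi^2n). \label{eq:good}
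\end{align}

Fix $\Delta>0$ with $\Delta^2<c(k,l)$ for all $k\ne l$, and take $\varepsilon$ from Lemma \ref{l:det}. For large $n$, we have $n\ge K^2B^2/\varepsilon$ and $T_0^{-1/8}\le\varepsilon$, and the true trends are at least $\Delta$ apart. On $\mathcal G$, conditions (a) and (b) then hold with $U_i=U_i(E_i)$, whatever the treatment timings are. Every minimizer of \eqref{eq:Q} satisfies (c) and (d), so $\hat\gamma$ is exact on $\mathcal G$. \qed

\section{Proof for the model with covariates}

We prove Theorem \ref{t:cov}. Put $Z_i=\delta(k_i)+U_i$ and $h=\hat\theta-\theta$, and let $X_i$ be the matrix with rows $X_{it}^\intercal$. Define $B,\Delta,\varepsilon$ and $\mathcal G$ as in Section \ref{app:main}, with $U_i$ in place of $U_i(e)$. Under Assumption \ref{a:cov}, the same argument gives \eqref{eq:good} and shows that (a) and (b) hold on $\mathcal G$ for large $n$. By Assumption \ref{a:cov}-d, the event $\mathcal H=\{\max_iT_0^{-1}\sum_t\|X_{it}\|_2\le\tilde M\}$ fails with probability $o(nT_0^{-\nu})$.

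With $\hat\theta$ held fixed, $(\hat\delta,\hat\gamma)$ solves the $K$-means problem for the vectors $Z_i'=Z_i-X_ih$. It therefore satisfies (c) and (d) for these vectors, with no slack. On $\mathcal H$, for any $v,w\in[-M,M]^{T_0}$,
$$
\big(\|Z_i-v\|^2-\|Z_i-w\|^2\big)-\big(\|Z_i'-v\|^2-\|Z_i'-w\|^2\big)=2\ip{X_ih}{w-v}\le4M\tilde M\|h\|_2 .
$$
So (c) and (d) hold for the $Z_i$ whenever $\|h\|_2\le\eta:=\varepsilon/(4M\tilde M)$. By Lemma \ref{l:det}, it remains to show that $\Pr(\mathcal G\cap\{\|h\|_2>\eta\})\to0$.

Let bars denote means over the cells defined by $(k_i,\hat k_i)$, and set
$$
u^2=\frac1n\sum_i\|\bar U_i\|^2,\qquad s=\Big\|\frac1{nT_0}\sum_{i,t}X_{it}U_{it}\Big\|_2,\qquad x^2=\frac1{nT_0}\sum_{i,t}\|X_{it}\|_2^2 .
$$
The fitted residual is $U_i-X_ih-R_i$, where $R_i=\hat\delta(\hat k_i)-\delta(k_i)$ is constant on cells. The estimator fits at least as well as the truth, and removing cell means cannot increase a sum of squares. Hence
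\begin{align*}
\frac1n\sum_i\|U_i\|^2&\ge\frac1n\sum_i\big\|(U_i-\bar U_i)-(X_i-\bar X_i)h\big\|^2\\
&\ge\frac1n\sum_i\|U_i\|^2-u^2-\frac2n\sum_i\ip{U_i-\bar U_i}{X_ih}+\rho_n(\hat\gamma)\|h\|_2^2,
\end{align*}
where we used that $U_i-\bar U_i$ sums to zero on each cell. By the Cauchy--Schwarz inequality, $\rho_n(\hat\gamma)\|h\|_2^2\le u^2+2(s+ux)\|h\|_2$. Thus $\|h\|_2>\eta$ implies
\begin{align}
\min_{\tilde\gamma\in\Gamma}\rho_n(\tilde\gamma)\le\frac{u^2}{\eta^2}+\frac{2(s+ux)}{\eta}. \label{eq:rho}
\end{align}
On $\mathcal G$, the computation behind \eqref{eq:cell} gives $u^2\le K^2B^2/n+T_0^{-1/8}\to0$. By Assumption \ref{a:cov}-a and \ref{a:cov}-d, $\E x^2\le M$, and the vectors $T_0^{-1}\sum_tX_{it}U_{it}$ are iid with mean zero and second moment at most $M^{3/2}$. So $x=O_p(1)$ and $\E s^2\le M^{3/2}/n$. The right side of \eqref{eq:rho} is therefore $o_p(1)$ on $\mathcal G$, while the left side converges in probability to $\rho>0$. It follows that $\Pr(\mathcal G\cap\{\|h\|_2>\eta\})\to0$. Adding $\Pr(\mathcal H^c)$ and the bound \eqref{eq:good} with exponent $\nu+1$ completes the proof. \qed

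\end{document}
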